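\documentclass[11pt,leqno]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\W}{\mathcal W}
\newcommand{\N}{\mathcal N}
\newcommand{\C}{\mathcal C}
\newcommand{\T}{\mathcal T}
\newcommand{\PP}{\mathcal P}
\newcommand{\HH}{\mathcal H}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\con}{\operatorname{con}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\raa}{\rightrightarrows}
\newcommand{\step}[1]{\par\medskip\noindent\emph{\bfseries #1}}

\title{Hybrid Systems with Uncertain Point Delays:\\ Limiting Solutions and Exact Conditions for Robust Stability}
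\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A delay in a hybrid system can return the value that the state had before a jump. An arbitrarily short delay can therefore destabilize a well-posed system. We determine exactly when stability survives, in the semi-global practical sense. The systems have finitely many point delays (possibly zero), finitely many logic modes, and outer semicontinuous, locally bounded data. Each delay has a small error that may vary arbitrarily fast, the state is subject to small noise, and the number of jumps in memory is unrestricted. We describe all limits of the continuous state as the errors vanish, along bounded solutions with boundedly many resets. The limits include sliding motions driven by sets of modes that sustain themselves through the delay. Stability is robust if and only if these limiting solutions are stable. When the nominal delays are zero and act only on the mode, this is equivalent to the existence of finitely many smooth Lyapunov functions indexed by sets of modes. For linear flows with state-independent logic and no resets, the criterion does not depend on the nominal delays, and in the scalar case it can be checked in polynomial time. For the same scalar systems, stability under one exactly constant delay is undecidable.
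\end{abstract}

\noindent\textbf{Key words.} Hybrid systems, time-varying delay, generalized solutions, well-posedness, robust stability, converse Lyapunov theorem.

\smallskip
\noindent\textbf{AMS subject classifications.} 34K34, 34A38, 93D09, 93D30

\section{Introduction}

A hybrid system with delays flows and jumps according to both its present state and earlier readings of that state. Such systems arise whenever logic-based controllers exchange information over a network. They are often designed as if the delays were zero or exactly known, in the hope that a small timing error has a small effect.

For differential equations this hope is justified, because a continuous state changes little during a short delay \cite{teel98}. For small errors in the \emph{state} there is a complete theory. The limits of noisy solutions are the Krasovskii solutions \cite{hajek,sgt}. Stability is robust exactly when these generalized solutions are stable, and this is equivalent to the existence of a smooth Lyapunov function \cite{ctg,cls,gst}.

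Our aim is a theory of the same kind for errors in \emph{timing}. The starting point is the work of Liu and Teel \cite{lt}, who study existence, well-posedness and robustness for hybrid systems with memory in the graphical topology. Two features of their framework leave the present question open. Their perturbations compare points with the same jump index, so a perturbed reading of the present state never returns a value from before the latest jump. Also, their robustness theorem concerns memory of finite length in hybrid time, which limits the number of remembered jumps. A physical delay does reach across jumps, and the number of jumps within one delay interval can grow without bound \cite{ghil}. Example~\ref{ex:latch} below is well-posed and exponentially stable, yet unstable under every positive delay.

Sufficient conditions for tolerating delay are known for networked control loops \cite{heemels} and for hybrid systems whose jumps are executed late \cite{altin}. Lyapunov methods in the framework of \cite{lt} are developed in \cite{lt16,wang}. For timed automata, the effect of vanishing timing errors on reachability is studied in \cite{dewulf,puri}. The idea of representing stale information by the set of values it may take comes from asynchronous iterations \cite{bertsekas} and asynchronous circuits \cite{brz}. We know of no earlier necessary and sufficient condition for the stability of a nonlinear hybrid system to survive small delays.

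We make three contributions. They concern systems with finitely many point delays, finitely many modes, and outer semicontinuous, locally bounded data. Delay errors may vary arbitrarily fast and are accompanied by small state errors.

First, we identify the limits of the continuous state as the errors vanish, along bounded solutions with boundedly many resets (Theorem~\ref{thm:limit}). The number of mode switches may tend to infinity. Even when the delays tend to zero, some memory remains: a set of modes can keep regenerating itself by reading its own recent past.

Second, we prove that stability is semi-globally practically robust if and only if the limiting solutions are stable (Theorem~\ref{thm:robust}). For zero nominal delays acting on the mode alone, this holds if and only if a finite family of smooth functions on $\R^n$ satisfies inequalities in which no delay appears (Theorem~\ref{thm:lyap}).

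Third, we compare uncertain and exact delays for linear flows with state-independent logic and no resets. Robust stability at one choice of nominal delays implies it at all choices, and for scalar flows it is decidable in polynomial time (Theorem~\ref{thm:linear}). With one exactly constant delay, stability of these scalar systems is undecidable (Theorem~\ref{thm:undec}).

Section~\ref{sec:pre} introduces the systems and their generalized solutions. Section~\ref{sec:wp} proves the limit theorem. Sections~\ref{sec:rob} and \ref{sec:lyap} treat robustness and Lyapunov functions, and Section~\ref{sec:exact} contains the comparison with exact delays. Three elementary lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notation:} $\B$ is the closed unit ball of $\R^n$, $\con$ denotes the convex hull, and $|x|_\W$ is the distance from $x$ to a set $\W$. We fix a finite set $Q$ of \emph{modes} and put $X=\R^n\times Q$. For $A\subseteq X$, let $A+\delta\B=\{(x+w,q):(x,q)\in A,\ |w|\le\delta\}$. On a product of copies of $X$ this operation acts on every factor, and $\emptyset+\delta\B=\emptyset$. The image of a set under a set-valued map is the union of the images of its points. Functions of class $\KL$ are continuous.

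\subsection{Hybrid systems with uncertain delays}

We use hybrid arcs with memory as in \cite{lt}, always on compact domains. Such a domain is a finite union of sets $[a_j,a_{j+1}]\times\{j\}$ over consecutive integers $j$, with $a_j\le a_{j+1}$. It contains $(0,0)$ and is ordered by $t+j$. An arc $z=(x,q)$ has $x$ absolutely continuous and $q$ constant on each of these intervals. Its restriction to $t+j\le0$ is its \emph{initial memory}, and its restriction to $t+j\ge0$ is its \emph{forward part}.

\begin{defn}
A \emph{hybrid system with point delays} $\HH$ consists of nominal delays $h_1,\dots,h_m\ge0$ and three maps defined on $X\times X^m$:
\begin{itemize}
\item the \emph{flow map} $F:X\times X^m\raa\R^n$;
\item the \emph{switch map} $S:X\times X^m\raa Q$;
\item the \emph{reset map} $G:X\times X^m\raa X$.
\end{itemize}
We write $\Delta=\max_i h_i$.
\end{defn}

With $z=(x,q)$ and with $y_i$ a reading of $z(t-h_i)$, the system is
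\[
\dot x\in F(z,y),\qquad\quad x^+=x,\ \ q^+\in S(z,y),\qquad\quad z^+\in G(z,y).
\]
Empty values are allowed. The flow set is $\dom F$ and the jump set is $\dom S\cup\dom G$.

\begin{assum}\label{as}
The maps $F$, $S$ and $G$ have closed graphs, and $F$ and $G$ are bounded on bounded sets.
\end{assum}

\begin{defn}\label{def:delta}
Let $\delta>0$ and let $z=(x,q)$ be a hybrid arc with memory. At a point $(t,j)$ of its forward part, put
\begin{align*}
R_i(t,j)&=\{z(s,l):(s,l)\in\dom z,\ s+l\le t+j,\ |s-(t-h_i)|\le\delta\},\\
\N(t,j)&=\big(\{z(t,j)\}\times R_1(t,j)\times\dots\times R_m(t,j)\big)+\delta\B .
\end{align*}
The arc, with each forward jump labelled as a \emph{switch} or a \emph{reset}, is a \emph{$\delta$-solution} if its forward part satisfies:
\begin{itemize}
\item[(S1)] $\dot x(t,j)\in F(\N(t,j))+\delta\B$ for all $j$ and almost all $t$;
\item[(S2)] $x(t,j+1)=x(t,j)$ and $q(t,j+1)\in S(\N(t,j))$ at each switch;
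\item[(S3)] $z(t,j+1)\in G(\N(t,j))+\delta\B$ at each reset.
\end{itemize}
The forward part may be a single point. We write $k(t,j)$ for the number of resets between $(0,0)$ and $(t,j)$. The forward points with $k(t,j)=k$ form the $k$th \emph{stage}.
\end{defn}

\begin{rem}
The $i$th delay may take any nonnegative value within $\delta$ of $h_i$ at any moment. Thus values can be skipped, held, or read out of order. Switches leave $x$ unchanged and will not be counted as elapsed time, so they may accumulate in the limit. Resets will be counted. If $Q$ is a singleton and $S$ is empty, then $\HH$ is a general hybrid inclusion with point delays and $t+k(t,j)=t+j$.
\end{rem}

The next example is the classical oscillating latch, attached to a plant.

\begin{ex}\label{ex:latch}
Two stations share an actuator, and exactly one of them should be active. Let $Q=\{0,1\}^2$, $n=m=1$ and $h_1=0$. Write $q=(q_1,q_2)$ for the mode and $(\hat q_1,\hat q_2)$ for the mode of the reading. Station 1 may flip $q_1$ when $q_1=\hat q_2$, and station 2 may flip $q_2$ when $q_2=\hat q_1$. Each switch flips one bit. When neither flip is enabled, the plant flows according to
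\[
\dot x=-x\quad\text{if }q_1\ne q_2,\qquad\quad \dot x=x\quad\text{if }q_1=q_2 .
\]
Without delay there is at most one switch and $x(t)=e^{-t}x(0)$. Now take any constant delay $h>0$ and an initial memory with constant mode $(0,0)$. Both bits flip at time $0$, both flip back at time $h$, and so on. Hence $x(t)=e^{t}x(0)$.
\end{ex}

\subsection{Self-sustaining sets}

We first describe what the logic can do while $x$ is frozen. An \emph{environment} is a tuple $E=(x,E_1,\dots,E_m)$, where $x\in\R^n$ and the sets $E_i\subseteq X$ are compact and possibly empty. The set $E_i$ holds the old values available to the $i$th reading.

A \emph{record} is an element of the finite set
\[
\PP=\{(q,K):q\in K\subseteq Q\}.
\]
We call $q$ its mode and $K$ its \emph{stock}. The stock lists modes visited a moment ago, and it is available to the readings with zero nominal delay. Accordingly, for $p=(q,K)$ we put
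\[
\N_E(p)=\{(x,q)\}\times Y_1\times\dots\times Y_m,\qquad
Y_i=\begin{cases}E_i,&h_i>0,\\ E_i\cup(\{x\}\times K),&h_i=0.\end{cases}
\]
The images of $\N_E(p)$ under $F$, $S$ and $G$ are denoted by $F_E(p)$, $S_E(p)$ and $G_E(p)$. They increase with the stock, and they are compact under Assumption~\ref{as}.

A \emph{move} in $E$ takes a record $(q,K)$ to a record $(q',K')$ with
\[
q'\in\{q\}\cup S_E(q,K),\qquad K'\subseteq K\cup\{q'\}.
\]
So a move may make a switch and may discard part of the stock. We say that $p$ \emph{leads to} $p'$ if finitely many moves take $p$ to $p'$. Two records are \emph{equivalent} if each leads to the other, and the equivalence classes are the \emph{classes} of $E$. A member of a set of records is \emph{first} if it leads to every member, and \emph{last} if every member leads to it.

\begin{defn}
A nonempty set $K\subseteq Q$ is \emph{self-sustaining} in $E$ if the directed graph on $K$, with an edge from $q$ to each $q'\in S_E(q,K)\cap K$, is strongly connected. In particular, singletons are self-sustaining. We put
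\[
\Phi_E(K)=\con\bigcup_{q\in K}F_E(q,K).
\]
\end{defn}

If $K$ is self-sustaining, the records $(q,K)$ with $q\in K$ are all equivalent.

\subsection{Generalized solutions}

Consider a compact set $Z_0\subseteq[-\Delta,0]\times X$ and times $0=t_0\le t_1\le\dots\le t_{N+1}$. For $0\le k\le N$, let $I_k=[t_k,t_{k+1}]$, let $x(\cdot,k):I_k\to\R^n$ be Lipschitz, and let $\Pi(\cdot,k):I_k\raa\PP$ have a closed graph and nonempty values. The set $\Pi(t,k)$ lists the records visited at the instant $(t,k)$. The values taken up to the end of stage $k$ form the compact set
\[
Z_{k+1}=Z_k\cup\{(t,x(t,k),q):t\in I_k,\ (q,K)\in\Pi(t,k)\text{ for some }K\}.
\]
Write $Z_k(s)=\{z\in X:(s,z)\in Z_k\}$. The environment $E(t,k)$ consists of $x(t,k)$ and the sets
\[
E_i=Z_{k+1}(t-h_i)\quad\text{if }h_i>0,\qquad\quad E_i=Z_k(t)\quad\text{if }h_i=0 .
\]
Note that $Z_k(t)$ is empty for $t>t_k$.

\begin{defn}\label{def:gen}
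The triple $(Z_0,x,\Pi)$ is a \emph{generalized solution} if the following hold. Statements about $\Pi(t,k)$ refer to the environment $E(t,k)$.
\begin{itemize}
\item[(G1)] For each $k$ and $t\in I_k$, of any two members of $\Pi(t,k)$ one leads to the other. For all $s\in I_k$ sufficiently near $t$, the set $\Pi(s,k)$ consists of first members of $\Pi(t,k)$ if $s<t$, and of last members of $\Pi(t,k)$ if $s>t$.
\item[(G2)] For each $k$ and almost all $t\in I_k$, there is a self-sustaining set $K$ such that every member of $\Pi(t,k)$ is equivalent to the records $(q,K)$, $q\in K$, and
\[
\dot x(t,k)\in\Phi_{E(t,k)}(K).
\]
\item[(G3)] There are modes $q_0,\dots,q_N$ such that $(q_k,\{q_k\})$ is a first member of $\Pi(t_k,k)$ and $(x(0,0),q_0)\in Z_0(0)$. For $k<N$, some last member $p$ of $\Pi(t_{k+1},k)$ satisfies
\[
(x(t_{k+1},k+1),q_{k+1})\in G_{E(t_{k+1},k)}(p).
\]
\end{itemize}
\end{defn}

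The definition involves no perturbation. Condition (G2) describes a sliding motion, which can occur on an open set of states. In Example~\ref{ex:latch}, the set $Q$ is self-sustaining at every $x$, and the sliding motion is $\dot x\in\con\{-x,x\}$.

\section{Well-posedness and existence}\label{sec:wp}

On each stage of a $\delta$-solution, $x$ is a continuous function of $t$. We say that a sequence of such solutions $z^\nu=(x^\nu,q^\nu)$ \emph{converges} to the arc $x$ of Definition~\ref{def:gen} if each has $N$ resets and, for each $k$, the graph of $x^\nu$ on stage $k$ tends to the graph of $x(\cdot,k)$ in Hausdorff distance. This is graphical convergence with the switches left out of the jump count.

\begin{thm}\label{thm:limit}
Let $\HH$ satisfy Assumption~\ref{as}.
\begin{itemize}
\item[\rm(a)] Let $z^\nu$ be $\delta_\nu$-solutions with $\delta_\nu\to0$. Suppose that their values, including the initial memories, and the quantities $t+k(t,j)$ are bounded uniformly in $\nu$. Then a subsequence converges to the arc $x$ of a generalized solution $(Z_0,x,\Pi)$. Along it, $Z_0$ is the Hausdorff limit of the sets
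\[
Z_0^\nu=\{(s,z^\nu(s,l)):s+l\le0,\ s\ge-\Delta-\delta_\nu\}.
\]
\item[\rm(b)] Let $(Z_0,x,\Pi)$ be a generalized solution and let $\delta>0$. There is a $\delta$-solution $(\tilde x,\tilde q)$ whose stages occupy the intervals $I_0,\dots,I_N$, with $|\tilde x-x(\cdot,k)|\le\delta$ on stage $k$. Its initial memory takes values in $\bigcup_sZ_0(s)$.
\end{itemize}
\end{thm}

\begin{proof}
\step{Construction of the limit in (a):} We pass to subsequences without relabelling. We may assume that the number $N$ of resets is constant and that the end times of the stages converge. The functions $x^\nu$ have a common Lipschitz constant on their stages. By the Arzel\`a--Ascoli theorem, they converge to Lipschitz functions $x(\cdot,k)$ on intervals $I_k$.

At a forward point $(t,j)$ of $z^\nu$, define a record $p^\nu(t,j)$ as follows. Its mode is $q^\nu(t,j)$. Its stock consists of the modes taken in the current stage, up to $(t,j)$, at times $s\ge t-\delta_\nu$. Within a stage, $p^\nu$ changes finitely often, by switches and by losses from the stock.

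The nonempty compact subsets of a compact metric space form a compact space in the Hausdorff distance. So we may assume that $Z^\nu_0\to Z_0$, and that the closure of the set of pairs $(t,p^\nu(t,j))$ over stage $k$ converges. Its limit is the graph of a map $\Pi(\cdot,k):I_k\raa\PP$ with nonempty values. It follows that $Z_0^\nu$, together with the pairs $(s,z^\nu(s,l))$ from the stages before $k$, converges to $Z_k$. We may also assume that the initial and final values of $p^\nu$ on each stage do not depend on $\nu$.

\step{Claim A:} Fix $k$, $t\in I_k$ and $\eta>0$, and let $E=E(t,k)$. There is an open interval $J\ni t$ such that, for all large $\nu$, the following hold on the part of stage $k$ with times in $J$:
\begin{itemize}
\item[(i)] $p^\nu$ takes values in $\Pi(t,k)$ and changes by moves in $E$;
\item[(ii)] $\dot x^\nu\in F_E(p^\nu)+\eta\B$ almost everywhere;
\item[(iii)] if the stage ends there with a reset, the reset lands in $G_E(p^\nu)+\eta\B$.
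\end{itemize}

\step{Proof of Claim A:} A record outside $\Pi(t,k)$ cannot be taken at times tending to $t$ along a subsequence. Since $\PP$ is finite, $p^\nu$ takes values in $\Pi(t,k)$ once $J$ is short and $\nu$ is large.

Let $\theta>0$. We show that
\begin{equation}\label{eq:near}
\N^\nu(s,j)\subseteq\N_E(p^\nu(s,j))+\theta\B
\end{equation}
for $J$ short and $\nu$ large, where $\N^\nu$ is the set of Definition~\ref{def:delta} for $z^\nu$. The present value of $x^\nu$ is near $x(t,k)$. A reading with $h_i>0$ comes from a time near $t-h_i$, in the initial memory or in a stage up to $k$. By Hausdorff convergence and compactness, it is near $Z_{k+1}(t-h_i)$, and there is no such reading if that set is empty. Likewise, a reading with $h_i=0$ from the initial memory or an earlier stage is near $Z_k(t)$. A reading with $h_i=0$ from the current stage has its mode in the stock and its continuous part near $x(t,k)$. This gives \eqref{eq:near}. The claim follows from Lemma~\ref{lem:usc}, applied with $\eta/2$. $\blacksquare$

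\step{Verifying (G1) and (G3):} Let $s\in J\cap I_k$. Every member of $\Pi(s,k)$ is a value of $p^\nu$ for all large $\nu$, at times tending to $s$. By Claim A(i), $\Pi(s,k)\subseteq\Pi(t,k)$, and a value of $p^\nu$ taken earlier in $J$ leads to any value taken later in $J$. This proves (G1).

The initial value of $p^\nu$ on stage $k$ has the form $(q_k,\{q_k\})$. It precedes all other values, so it is a first member of $\Pi(t_k,k)$. In the same way, the final value is a last member of $\Pi(t_{k+1},k)$. Claim A(iii), with $\eta\to0$, gives the reset condition. Finally, $(0,z^\nu(0,0))\in Z_0^\nu$. This proves (G3).

\step{Verifying (G2):} Call $t\in I_k$ exceptional if $\Pi(t,k)$ meets more than one class of $E(t,k)$. There are only finitely many partitions of $\PP$ into classes. Consider the exceptional times that have a given partition. If $t$ is one of them, then by (G1) the set $\Pi(s,k)$ lies in one block of this partition for all $s\ne t$ near $t$. So these times are isolated from each other, and the exceptional set is countable.

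Let $t$ be a nonexceptional interior point of $I_k$ at which $x(\cdot,k)$ is differentiable. Let $\C$ be the class of $E=E(t,k)$ containing $\Pi(t,k)$, and let $K^*$ be the set of modes of the members of $\C$. Given $\eta>0$, take $J$ as in Claim A, with closure in the interior of $I_k$. For large $\nu$, the stock of $p^\nu$ at time $t$ consists of modes taken during $J$, so it lies in $K^*$. By Lemma~\ref{lem:class}, $K^*$ is self-sustaining, the records $(q,K^*)$ belong to $\C$, and every stock in $\C$ lies in $K^*$. Claim A(ii) now gives
\[
\dot x^\nu\in\Phi_E(K^*)+\eta\B\quad\text{almost everywhere on }J.
\]
This set is compact and convex. It therefore contains the difference quotients of $x^\nu$ on $J$, those of $x(\cdot,k)$, and $\dot x(t,k)$. Letting $\eta\to0$ proves (G2) and completes (a).

\step{Setup for (b):} A $\delta$-solution is also a $\delta'$-solution for $\delta'>\delta$. So we may assume that $\delta$ is smaller than every positive $h_i$.

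Choose a finite subset of $Z_0$ containing $(0,x(0,0),q_0)$, such that each point of $Z_0$ has the same mode as a chosen point and is within $\delta/4$ of it in both time and $x$. The initial memory is a piecewise constant arc through the chosen points, in order of time, ending at $(x(0,0),q_0)$.

Fix $k$. Sections of a compact set are upper semicontinuous. By (G1) and Lemma~\ref{lem:usc}, each $t\in I_k$ has a radius $\gamma(t)\in(0,\delta/4]$ such that, for $s\in I_k$ with $|s-t|<\gamma(t)$, the conclusion of (G1) holds and
\begin{equation}\label{eq:gauge}
|x(s,k)-x(t,k)|\le\delta/4,\quad S_{E(s,k)}(p)\subseteq S_{E(t,k)}(p),\quad F_{E(s,k)}(p)\subseteq F_{E(t,k)}(p)+\delta\B
\end{equation}
for all $p\in\PP$. We also require
\begin{equation}\label{eq:speed}
\gamma(t)(|f|+\delta)\le\delta/4\qquad\text{for all }p\in\PP\text{ and }f\in F_{E(t,k)}(p).
\end{equation}
Lemma~\ref{lem:tags} gives \emph{tags} $t_k=\tau_0<\dots<\tau_r=t_{k+1}$, separated by points $\sigma_1,\dots,\sigma_r$. The points $\sigma_l$ cut $I_k$ into closed \emph{cells}. Each cell contains one tag $\tau$, and all its points are at distance less than $\gamma(\tau)$ from $\tau$.

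We build the arc stage by stage and cell by cell, maintaining two properties:
\begin{itemize}
\item[(P1)] In the cell of $\tau$ we have $|\tilde x-x(\tau,k)|\le\delta/4$. Also, $\tilde x=x(\cdot,k)$ at $\tau$ and at the ends of the cell.
\item[(P2)] At the tag $\tau$, the arc visits the mode of every member of $\Pi(\tau,k)$.
\end{itemize}

\step{Claim B:} Suppose that (P1) and (P2) hold for the part built so far, and that the present point lies in the cell of $\tau$ in stage $k$. Then the sets $E_i$ of $E(\tau,k)$ satisfy $E_i\subseteq R_i+\delta\B$ at the present point.

\step{Proof of Claim B:} Let $t$ be the present time, $s=\tau-h_i$ and $z\in E_i$. If $z\in Z_0(s)$, then the initial memory takes a value in $z+(\delta/4)\B$ at some time $s'$ with $|s'-s|\le\delta/4$.

Otherwise $z=(x(s,k'),q)$, where $q$ is the mode of a member of $\Pi(s,k')$. Let $s'$ be the tag of a cell of stage $k'$ containing $s$. Then $|s'-s|\le\delta/4$ and $\Pi(s,k')\subseteq\Pi(s',k')$. This tag has already been passed: if $h_i=0$ then $k'<k$, and if $h_i>0$ then $s'\le t-h_i+\delta/2<t$. By (P1), (P2) and \eqref{eq:gauge}, the arc took a value in $z+(\delta/4)\B$ at time $s'$.

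In both cases $|s'-(t-h_i)|\le\delta/2$, so that value belongs to $R_i$. $\blacksquare$

\step{Construction of the approximate solution:} Say that the arc \emph{holds} $(q,K)$ if its mode is $q$ and it has visited every mode of $K$ at the present ordinary time, in the present stage. Work in the cell of $\tau$, and let $E=E(\tau,k)$. If the arc holds $p$, then $\N_E(p)\subseteq\N$ at the present point, by (P1) and Claim B. Hence it can come to hold any record to which $p$ leads in $E$, by switches that take no time.

Let $[a,b]$ be a nondegenerate half of the cell, with $\tau$ as one endpoint. By (G1), the sets $\Pi(s,k)$ for $s\in[a,b]\setminus\{\tau\}$ lie in a single class $\C$ of $E$. This class contains the first members of $\Pi(\tau,k)$ if $b=\tau$, and the last members if $a=\tau$. Let $K^*$ be its set of modes.

For almost all $s\in[a,b]$, (G2) provides a set $K_s$. By \eqref{eq:gauge}, every move in $E(s,k)$ is a move in $E$. So the records $(q,K_s)$, $q\in K_s$, belong to $\C$, and therefore $K_s\subseteq K^*$. Lemma~\ref{lem:class} shows that $K^*$ is self-sustaining in $E$ and that the records $(q,K^*)$ belong to $\C$. Moreover, $\dot x(s,k)\in\Phi_E(K^*)+\delta\B$ almost everywhere. Integrating gives
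\[
\frac{x(b,k)-x(a,k)}{b-a}=\sum_{\mu=0}^{n}\lambda_\mu(f_\mu+d),
\]
where the $\lambda_\mu$ are convex weights, $|d|\le\delta$, and $f_\mu\in F_E(\bar q_\mu,K^*)$ for some modes $\bar q_\mu\in K^*$.

Suppose that at time $a$ the arc is at $x(a,k)$ and holds a member of $\C$. For $\mu=0,\dots,n$ in turn, it does the following:
\begin{enumerate}
\item It switches so as to hold $(\bar q_\mu,K^*)$.
\item It flows with velocity $f_\mu+d$ for time $\lambda_\mu(b-a)$.
\item It switches along a closed walk through all of $K^*$, and so holds $(\bar q_\mu,K^*)$ again.
\end{enumerate}
The resulting polygon joins $x(a,k)$ to $x(b,k)$, and \eqref{eq:speed} gives (P1). During steps 2 and 3, every mode of $K^*$ was visited at most $\delta/4$ earlier. Together with Claim B, this makes those steps admissible. At time $b$ the arc can hold any prescribed member of $\C$.

It remains to join the pieces. The arc reaches each tag holding a first member of $\Pi(\tau,k)$. At the start of a stage, this member is $(q_k,\{q_k\})$. By (G1), the arc can pass through all members of $\Pi(\tau,k)$ and end with any prescribed last member. This gives (P2). At $\sigma_l$ we let it hold a member of $\Pi(\sigma_l,k)$, which belongs to the classes of both adjacent half-cells. At the end of a stage $k<N$, we let it hold the record $p$ of (G3) and reset to $(x(t_{k+1},k+1),q_{k+1})$.

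The arc has finitely many jumps and is a $\delta$-solution. The bound on $|\tilde x-x(\cdot,k)|$ follows from (P1) and \eqref{eq:gauge}.
\end{proof}

Generalized solutions are not stopped by an accumulation of switches. This gives a simple global existence result.

\begin{cor}
Let Assumption~\ref{as} hold and let $F$ have at most linear growth in its continuous arguments. Suppose that, for every $((x,q),y)$, finitely many switches with $x$ and $y$ frozen lead to a mode $q'$ with $F((x,q'),y)\neq\emptyset$. Then, for every $T>0$ and every initial memory $\varphi$ whose times fill $[-\Delta,0]$, there is a generalized solution on $[0,T]$ with no resets and with $Z_0=\{(s,\varphi(s,l)):(s,l)\in\dom\varphi\}$.
\end{cor}

\begin{proof}
At each multiple $t$ of a step $\theta\in(0,1]$, take readings from the times $t-h_i$. Make the switches given by the hypothesis, and then flow for time $\theta$ with one of the available velocities. By the discrete Gronwall inequality, the states and velocities on $[0,T]$ have a bound $L\ge1$ that is independent of $\theta$. These arcs are $L\theta$-solutions. Let $\theta\to0$ and apply Theorem~\ref{thm:limit}(a).
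\end{proof}

\section{Robustness of $\KL$ stability}\label{sec:rob}

Let $\W\subseteq\R^n$ be nonempty and compact. For an initial memory $\varphi$, let $\|\varphi\|_\W$ be the largest value of $|x|_\W$ on it. Define $\|Z_0\|_\W$ in the same way. The following is the semi-global practical robustness of \cite{gst,lt}, with errors in the delays included.

\begin{defn}
The set $\W$ is \emph{delay-robustly stable} if there is $\beta\in\KL$ with the following property. For all $R,\eps>0$ there is $\delta>0$ such that every $\delta$-solution whose initial memory has $\|\varphi\|_\W\le R$ satisfies
\begin{equation}\label{eq:practical}
|x(t,j)|_\W\le\beta\big(\|\varphi\|_\W,\,t+k(t,j)\big)+\eps
\end{equation}
on its forward part.
\end{defn}

\begin{thm}\label{thm:robust}
Let $\HH$ satisfy Assumption~\ref{as} and let $\beta\in\KL$. The set $\W$ is delay-robustly stable with the function $\beta$ if and only if every generalized solution satisfies
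\begin{equation}\label{eq:KL}
|x(t,k)|_\W\le\beta(\|Z_0\|_\W,\,t+k)\qquad\text{for all }k\text{ and }t\in I_k .
\end{equation}
\end{thm}

\begin{proof}
Necessity follows by applying \eqref{eq:practical} to the approximations of Theorem~\ref{thm:limit}(b) and letting $\eps$ and $\delta$ tend to zero.

Assume \eqref{eq:KL}. Solutions consisting of one point show that $\beta(s,0)\ge s$. We first prove that, for all $R,\eps,T>0$, some $\delta$ gives \eqref{eq:practical} whenever $t+k(t,j)\le T$. If not, there are $\delta_\nu$-solutions violating this, with $\delta_\nu\to0$. Stop each at the first point where $|x|_\W$ reaches or exceeds the right side of \eqref{eq:practical}. Before that point, $|x|_\W\le\beta(R,0)+\eps$. The point itself is reached by flow or by a reset with bounded arguments. So the stopped solutions are uniformly bounded.

By Theorem~\ref{thm:limit}(a), a subsequence converges to a generalized solution. We may assume that $\|\varphi^\nu\|_\W\to s$, and then $\|Z_0\|_\W\le s$. At the final point of the limit,
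\[
|x(t_{N+1},N)|_\W\ge\beta(s,t_{N+1}+N)+\eps,
\]
which contradicts \eqref{eq:KL}.

Now let $R>0$ and $\eps\in(0,1]$. Put $R'=\beta(R,0)+1$ and choose $T>0$ with $\beta(R',T)<\eps/2$. Take $\delta$ from the first part for $R'$, $\eps/2$ and $T+1$. Suppose that a $\delta$-solution with $\|\varphi\|_\W\le R$ has a first point at which $|x|_\W$ reaches or exceeds the right side of \eqref{eq:practical}. There $t+k>T+1$. Go back to a point at which $t+k$ is smaller by an amount in $[T,T+1]$. Up to that earlier point, $|x|_\W\le R'$. Restarting from it, with the whole past as initial memory, gives $|x|_\W\le\beta(R',T)+\eps/2<\eps$ at the later point. This is a contradiction.
\end{proof}

\section{Lyapunov characterization for small delays}\label{sec:lyap}

We now consider a system designed without delay, whose logic signals pass through a fast network.

\begin{assum}\label{as2}
All nominal delays are zero, and $F$, $S$ and $G$ depend on the readings only through their modes.
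\end{assum}

We then write $F(x,q,y)$ with $y\in Q^m$, and similarly for $S$ and $G$. A set $K$ is \emph{self-sustaining at $x$} if it is so in the environment $(x,\emptyset,\dots,\emptyset)$. This means that the edges from $q$ to $S(x,q,K^m)\cap K$ make $K$ strongly connected.

\begin{thm}\label{thm:lyap}
Let Assumptions~\ref{as} and \ref{as2} hold. The set $\W$ is delay-robustly stable if and only if there exist $C^\infty$ functions $V_{q,K}:\R^n\to\R$ for $(q,K)\in\PP$, functions $\alpha_1,\alpha_2\in\mathcal K_\infty$, and a continuous positive definite function $\alpha$ such that, for all $x$ and $(q,K)$:
\begin{itemize}
\item[\rm(V1)] $\alpha_1(|x|_\W)\le V_{q,K}(x)\le V_{q,K'}(x)\le\alpha_2(|x|_\W)$ whenever $K\subseteq K'\subseteq Q$;
\item[\rm(V2)] $V_{q',K\cup\{q'\}}(x)\le V_{q,K}(x)$ for all $q'\in S(x,q,K^m)$;
\item[\rm(V3)] $V_{q',K\cup\{q'\}}(x')\le V_{q,K}(x)-\alpha(|x|_\W)$ for all $(x',q')\in G(x,q,K^m)$;
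\item[\rm(V4)] if $K$ is self-sustaining at $x$, then $\langle\nabla V_{q,K}(x),f\rangle\le-\alpha(|x|_\W)$ for all $f\in F(x,K,K^m)$.
\end{itemize}
\end{thm}

\begin{proof}
\step{Sufficiency:} We verify \eqref{eq:KL}. Take a generalized solution, and let $M(t,k)$ be the set of modes occurring in $Z_k(t)$. It is empty for $t>t_k$. Define
\[
v(t,k)=\max\{V_{q,K\cup M(t,k)}(x(t,k)):(q,K)\in\Pi(t,k)\}.
\]
By (V1) and (V2), the quantity being maximized does not increase under a move in $E(t,k)$. So it is constant on classes, and the maximum is attained at every first member of $\Pi(t,k)$.

Fix $k$, and let $\Lambda$ be a common Lipschitz constant of the functions $t\mapsto V_{q,K}(x(t,k))$. By (G1) and (V1), for $s\in I_k$ near $t$,
\[
v(s,k)\le v(t,k)+\Lambda(s-t)\ \ \text{if }s>t,\qquad
v(t,k)\le v(s,k)+\Lambda(t-s)\ \ \text{if }s<t .
\]
Applying Lemma~\ref{lem:tags} on subintervals shows that $v(t,k)-\Lambda t$ is nonincreasing. Hence $v(\cdot,k)$ is differentiable almost everywhere, and its increment over an interval is at most the integral of its derivative.

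Let $t$ be an interior point where $v(\cdot,k)$ is differentiable and (G2) holds. By Lemma~\ref{lem:class}, we may enlarge the set $K$ in (G2) to the set of all modes of its class. Then $K$ contains every stock in $\Pi(t,k)$. For $s$ near $t$ it follows that
\[
v(s,k)\le\max_{q\in K}V_{q,K}(x(s,k)),
\]
and at $s=t$ every term on the right equals $v(t,k)$. The inequality in (V4) extends to the convex hull. Therefore $\dot v(t,k)\le-\alpha(|x(t,k)|_\W)$.

Next consider the reset at $t=t_{k+1}$, and let $p=(q,K)$ be the record in (G3). There is a sequence of moves that starts at a first member of $\Pi(t,k)$, passes through all members, and ends at $p$. Add $M(t,k)$ to the initial stock and repeat these moves without discarding anything. We arrive at a record $(q,\hat K)$ with $\hat K\supseteq K\cup M(t,k+1)$, and (V2) gives $V_{q,\hat K}(x(t,k))\le v(t,k)$. The maximum defining $v(t,k+1)$ is attained at $(q_{k+1},\{q_{k+1}\})$. So (V1) and (V3) give
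\[
v(t,k+1)\le v(t,k)-\alpha(|x(t,k)|_\W).
\]

Thus $v$ is nonincreasing and $|x(t,k)|_\W\le\alpha_1^{-1}(\alpha_2(\|Z_0\|_\W))$. If $\|Z_0\|_\W\le R$, then as long as $v\ge\alpha_1(\eps)$ it decreases at a positive rate per unit of $t+k$, and this rate depends only on $R$ and $\eps$. These two uniform properties yield \eqref{eq:KL} for some $\beta\in\KL$ in the usual way (see \cite[Chapter 3]{gst}). Theorem~\ref{thm:robust} now applies.

\step{Necessity, one scale:} As in \cite{ctg,cls}, we use the robustness margin to smooth a function defined through solutions. Let $\beta$ be as in \eqref{eq:practical}, so that $\beta(s,0)\ge s$. Fix $i\in\Z$ and put $r=2^i$. Choose $\delta$ for $R=3r$ and $\eps=r/4$, so small that also $\delta\le\min\{1,r\}$ and $\beta(\delta,0)\le r/4$.

Say that a solution \emph{starts from} $(\xi,q,K)$ if $z(0,0)=(\xi,q)$ and all modes of its initial memory lie in $K$. The continuous part of the memory is never used, so we take it to be constant. Define
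\[
U(\xi,q,K)=\sup\{1+t+k(t,j):|x(t,j)|_\W>r/2\}\in[0,\infty].
\]
The supremum runs over all $\delta'<\delta$, all $\delta'$-solutions starting from $(\xi,q,K)$, and all their forward points, with $\sup\emptyset=0$. Clearly $U$ increases with $K$. By \eqref{eq:practical}, there is a constant $\bar U\ge1$ such that
\begin{equation}\label{eq:U}
U\le\bar U\ \text{ if }|\xi|_\W\le3r,\qquad U\ge1\ \text{ if }|\xi|_\W>r/2,\qquad U=0\ \text{ if }\beta(|\xi|_\W,0)\le r/4 .
\end{equation}
Translating the continuous part of a $\delta'$-solution by a vector $w$ gives a $(\delta'+|w|)$-solution. Hence $U$ is lower semicontinuous in $\xi$, and in particular measurable.

\step{Claim C:} Let $|w|\le\delta/4$ and write $a_+=\max\{a,0\}$. For $q'$, $(x',q')$ and $f$ as in (V2), (V3) and (V4), respectively,
\begin{align*}
U(x+w,q',K\cup\{q'\})&\le U(x+w,q,K),\\
U(x'+w,q',K\cup\{q'\})&\le\big(U(x+w,q,K)-1\big)_+,\\
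U(x+w+sf,q,K)&\le\big(U(x+w,q,K)-s\big)_+ .
\end{align*}
In the last line $K$ is self-sustaining at $x$, $0<s\le\delta/2$, and $s|f|\le\delta/4$.

\step{Proof of Claim C:} Start from $(x+w,q,K)$ with an initial memory that visits all of $K$ at time $0$. In the first two cases, make the given switch or reset. In the third case, switch within $K$ to a mode in which $f$ is available, flow for time $s$, and then switch through all of $K$, ending at $q$. Each of these arcs is a $\delta/2$-solution. It ends at the state on the left side of the inequality, and it has visited the whole stock on the left side at its final ordinary time.

We can therefore append the forward part of any $\delta'$-solution starting from the triple on the left. A mode that this solution read from its initial memory is now available from the time of the junction, which is at least as recent. The result is a $\max\{\delta',\delta/2\}$-solution, and the inequalities follow. $\blacksquare$

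\medskip
Let $V^i_{q,K}$ be the convolution of $\min\{U(\cdot,q,K),\bar U\}$ with a smooth probability density supported in $(\delta/4)\B$. These functions are smooth, have bounded derivatives of every order, and increase with $K$. By Claim C, they satisfy (V2)--(V4) on $\R^n$ with $0$ in place of $\alpha$.

If $r\le|x|_\W\le2r$, then \eqref{eq:U} gives $1\le U(x+w,q,K)\le\bar U$ for $|w|\le\delta/4$. So on this annulus (V3) and (V4) hold with $1$ in place of $\alpha$. Also by \eqref{eq:U}, $V^i_{q,K}(x)\ge1$ if $|x|_\W\ge r$, and $V^i_{q,K}(x)=0$ if $\beta(|x|_\W+\delta/4,0)\le r/4$. In particular, $V^i_{q,K}$ vanishes on $\W$, and it vanishes on any given compact set when $i$ is large.

\step{Necessity, all scales:} Put $c_i=1$ for $i\ge0$. For $i<0$, choose $c_i>0$ so that the functions $c_iV^i_{q,K}$ and their derivatives up to order $|i|$ are bounded by $2^i$. Then
\[
V_{q,K}=\sum_{i\in\Z}c_iV^i_{q,K}
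\]
is smooth, because the sum over $i\ge0$ is locally finite. It vanishes exactly on $\W$, tends to infinity with $|x|$, and increases with $K$. This gives (V1). Conditions (V2)--(V4) hold for any continuous positive definite $\alpha$ with $\alpha\le c_i$ on $[2^i,2^{i+1}]$ for every $i$.
\end{proof}

\begin{rem}
The family $V_{q,K}$ acts as a Lyapunov--Krasovskii functional that sees only the set of modes in memory. For singletons, (V4) is the usual flow condition. For sets that are not self-sustaining there is no flow condition at all. The logic is not required to settle. In Example~\ref{ex:latch}, (V4) cannot hold for $K=Q$, since both $x$ and $-x$ are velocities. If the flow for $q_1=q_2$ is changed to $\dot x=-2x$, the oscillation remains, but $V_{q,K}(x)=x^2$ proves delay-robust stability.
\end{rem}

\section{Uncertain versus exact delays}\label{sec:exact}

In this section $\W=\{0\}$ and $\HH$ is a \emph{linear system with state-independent logic}. This means that $G$ is empty and that $S=S(q,y)$ depends only on the mode $q$ and on the modes $y\in Q^m$ of the readings. It also means that there are matrices $A_q$ and a set $C\subseteq Q\times Q^m$ such that $F=\{A_qx\}$ if $(q,y)\in C$, and $F$ is empty otherwise. The nominal delays are arbitrary.

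Here we call $K$ self-sustaining if the edges from $q$ to $S(q,K^m)\cap K$ make it strongly connected. We put
\[
\mathcal A(K)=\{A_q:q\in K,\ (q,y)\in C\text{ for some }y\in K^m\}.
\]
The next result resembles the Hale--Silkowski theorem for linear difference equations, in which stability near one vector of constant delays implies stability for all of them (see \cite[Chapter 9]{hale}, and \cite{mazanti} for a time-dependent delay).

\begin{thm}\label{thm:linear}
For a linear system with state-independent logic, the following are equivalent:
\begin{itemize}
\item[\rm(a)] The origin is delay-robustly stable for some choice of nominal delays.
\item[\rm(b)] For every self-sustaining $K$ with $\mathcal A(K)\ne\emptyset$, the system $\dot x\in\mathcal A(K)x$ is uniformly exponentially stable under arbitrary switching.
\item[\rm(c)] For every $H>0$ there are $c,\lambda>0$ such that, for all nominal delays and all $\delta$ with $\Delta+\delta\le H$, every $\delta$-solution satisfies $|x(t,j)|\le ce^{-\lambda t}|x(0,0)|+c\delta$.
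\end{itemize}
If $n=1$, the $A_q$ are rational, and $S$ and $C$ are given as tables, then these properties can be decided in polynomial time.
\end{thm}

\begin{proof}
Clearly (c) implies (a). Assume (a). Let $K$ be self-sustaining, let $q_0\in K$, and let $x$ solve $\dot x\in\mathcal A(K)x$ on $[0,T]$. Put $Z_0=[-\Delta,0]\times\{x(0)\}\times K$ and $\Pi(t,0)=\{(q,K):q\in K\}$, and add the record $(q_0,\{q_0\})$ to $\Pi(0,0)$. Every reading has access to all modes of $K$. So the members of each $\Pi(t,0)$ are equivalent, and we have a generalized solution. Theorem~\ref{thm:robust} gives $|x(t)|\le\beta(|x(0)|,t)$, and (b) follows by homogeneity.

Assume (b). We use the recursive decomposition familiar from fairness checking \cite{emerson}. Form a tree with root $Q$. A self-sustaining node is a leaf. The children of any other node $K$ are the strongly connected components of its graph, and there are at least two of them. The tree has at most $|Q|$ leaves and fewer than $2|Q|$ nodes. A self-sustaining subset of an inner node lies in one of its children, so every self-sustaining set lies in a leaf.

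Say that a segment of a $\delta$-solution is \emph{confined} to $K$ if its modes, and the modes in its sets $R_i$, all lie in $K$. The whole forward part is confined to $Q$. A segment confined to an inner node never returns to a child that it has left. Once it has spent more than $H$ units of time in a child, it is confined to that child until it leaves. By recursion, the time interval of the solution splits into at most $2|Q|$ intervals of length at most $H+1$ and at most $|Q|$ segments confined to leaves.

Almost everywhere, $|\dot x-A_qx|\le(\|A_q\|+1)\delta$. So there are constants $c_0,\lambda>0$, depending only on $H$ and the data, such that
\[
|x(t)|\le c_0e^{-\lambda(t-a)}|x(a)|+c_0\delta
\]
on each piece, where $a$ is its initial time. On the short pieces this is Gronwall's inequality. On the others it follows from (b) by variation of constants. Composing at most $3|Q|$ such estimates gives (c).

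The tree can be computed in polynomial time. For $n=1$, condition (b) says that $\mathcal A(K)\subseteq(-\infty,0)$ for each leaf $K$.
\end{proof}

We now remove the uncertainty. Let $m=1$ and $h>0$. An \emph{exact solution with delay $h$} has no perturbations and has an arbitrary initial memory covering $[-h,0]$. At time $t$ it reads the last value taken at time $t-h$, which is the convention in the examples of \cite{lt}. The system is \emph{exactly stable} if there are $c,\lambda>0$ such that all exact solutions satisfy $|x(t,j)|\le ce^{-\lambda t}|x(0,0)|$.

\begin{thm}\label{thm:undec}
Exact stability is undecidable for linear systems with state-independent logic, with $n=m=1$ and $A_q\in\{-1,1\}$. It remains undecidable among systems that are exponentially stable without delay and for which the answer is the same for every $h>0$.
\end{thm}

\begin{proof}
It is undecidable whether a finite set $\T$ of Wang tiles tiles the plane \cite{berger}. By compactness, it does so if and only if it tiles every finite square. We let the delay line carry successive diagonals of a tiling, an idea used for cellular automata in \cite{kari}.

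Let $\Sigma=\T\cup\{*\}$ and $Q=(\Sigma\times\Sigma\times\Z_3)\cup\{\dagger\}$. The mode $\dagger$ always flows and never switches. For $q=(a,c,b)$ and a reading $(a',c',b')$, the rules are as follows.
\begin{itemize}
\item \emph{Rest.} If $b'=b-1$ and $c'=a$, the system flows and cannot switch.
\item \emph{Advance.} If $b'=b+1$, it must switch to a mode $(c',c'',b'+1)$. The choice $c''=*$ is always allowed. A tile $c''$ is allowed if $a$ and $c'$ are tiles that fit to the west and to the south of $c''$, respectively.
\item In all other cases, including the reading $\dagger$, it must switch to $\dagger$.
\end{itemize}
Put $A_q=1$ if $q=(a,c,b)$ with $c\in\T$, and $A_q=-1$ otherwise. Without delay we have $b'=b$, so flow is possible only in mode $\dagger$ and $x(t)=e^{-t}x(0)$. We show that, for any $h>0$, the system is exactly stable if and only if $\T$ does not tile the plane.

\step{No tiling:} Suppose that $\T$ does not tile an $L\times L$ square. Take an exact solution. Let $T$ be the first forward time at which it is in mode $\dagger$, or its final time if there is none. If $T=0$ there is nothing to prove. Otherwise, write $(a(t),c(t),b(t))$ for the last mode taken at time $t\in[-h,T)$. These functions are piecewise constant and right continuous. Flow requires rest, so
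\[
b(t)=b(t-h)+1,\qquad a(t)=c(t-h)\qquad\text{for }0\le t<T .
\]
An advance changes $b$ and produces rest. Hence at most one advance occurs at each instant, and on $(0,T)$ the mode changes only when $b$ does.

List the discontinuities of $b$ in $(-h,T)$ as $s_1<s_2<\cdots$. There are $\ell\ge1$ of them in $(-h,0]$, and $s_{i+\ell}=s_i+h$. Put $c_i=c(s_i)$. If $s_{i-1}>0$ and $c_{i+\ell}$ is a tile, the advance rule shows that $c_{i-1}$ and $c_i$ are tiles fitting to its west and south.

Suppose that $c_i$ is a tile and $s_i>4Lh$. Place $c_{i-u(\ell+1)-v\ell}$ at the position $(-u,-v)$, for $0\le u,v<L$. Lowering an index by $\ell$ or $\ell+1$ goes back at most $2h$ in time, so all times involved are positive. We obtain a tiled $L\times L$ square, which is impossible. Therefore $\dot x=-x$ after time $(4L+1)h$, and the system is exactly stable.

\step{A tiling:} Let $w:\Z^2\to\T$ be a tiling and let $\ell\equiv2\pmod 3$ be positive. Cut $[-h,0)$ into $\ell$ half-open intervals $J_0,\dots,J_{\ell-1}$, the last of length $3h/4$, and put $J_{i+\ell}=J_i+h$. For $0\le u<\ell$ and $v\ge0$, define
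\[
c_{u+v\ell}=\begin{cases}w(u,v-u),&v\le u,\\ *,&v>u.\end{cases}
\]
Put $c_i=*$ for $i<0$, and let the mode on $J_i$ be $(c_{i-\ell},c_i,-i\bmod3)$.

For $i\ge\ell$, the reading on $J_i$ has $c'=c_{i-\ell}$ and $b'=2-i$. So the system rests on $J_i$ and advances at its left endpoint. The advance is allowed: if $c_i=w(u,v-u)$ with $v\ge1$, then $c_{i-\ell-1}=w(u-1,v-u)$ and $c_{i-\ell}=w(u,v-u-1)$. We thus have an exact solution.

In each of its first $\ell-1$ periods, the long interval carries a tile. Hence $|x((\ell-1)h)|\ge e^{(\ell-1)h/2}|x(0)|$. Since $\ell$ can be arbitrarily large, the system is not exactly stable.
\end{proof}

\section{Conclusions}

For hybrid systems with point delays, finitely many modes and data satisfying Assumption~\ref{as}, we have described the motions produced by vanishing errors in timing and state. Their stability is necessary and sufficient for semi-global practical robustness. For small delays in the logic signals, this condition is expressed by finitely many smooth Lyapunov functions, whose flow inequalities involve only self-sustaining sets.

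The necessity statements use delay errors that may vary arbitrarily fast. For constant or slowly varying errors, we have proved only that the conditions are sufficient. Theorem~\ref{thm:undec} shows that no algorithmic test can be exact for constant delays, even for scalar flows. Distributed delays and accumulating resets are not covered by the limit theorem.

\appendix

\section{Lemmas for Theorem~\ref{thm:limit}}

The first lemma shows that a class of records that renews its own stock gives a self-sustaining set.

\begin{lem}\label{lem:class}
Let $\C$ be a class of an environment $E$, and let $K^*$ be the set of modes of its members. Suppose that some $(q,K)\in\C$ has $K\subseteq K^*$. Then every stock in $\C$ lies in $K^*$, the set $K^*$ is self-sustaining in $E$, and $(q',K^*)\in\C$ for every $q'\in K^*$.
\end{lem}

\begin{proof}
There is a closed sequence of moves that starts at $(q,K)$ and passes through every member of $\C$. It stays in $\C$. A move can add only the new mode to the stock, so all stocks along the sequence lie in $K^*$. Each switch in the sequence is therefore an edge of the graph on $K^*$. These switches form a closed walk through all of $K^*$, so $K^*$ is self-sustaining.

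Repeating the same switches without discarding anything leads from $(q,K)$ to $(q,K^*)$, and one move leads back. Thus $(q,K^*)\in\C$. The other records $(q',K^*)$ are equivalent to it.
\end{proof}

\begin{lem}\label{lem:usc}
Let Assumption~\ref{as} hold. For every environment $E$ and every $\eta>0$ there is $\theta>0$ such that, for all $p\in\PP$, the set $A=\N_E(p)+\theta\B$ satisfies
\[
S(A)\subseteq S_E(p),\qquad F(A)\subseteq F_E(p)+\eta\B,\qquad G(A)\subseteq G_E(p)+\eta\B .
\]
\end{lem}

\begin{proof}
Since $\PP$ is finite, we may fix $p$. Suppose that one inclusion fails along a sequence $\theta\to0$. The offending arguments and values are bounded, so a subsequence of them converges. The limit argument lies in the compact set $\N_E(p)$. Since the graph is closed, the limit value lies in the image of that set. Convergence in $Q$ means eventual equality, so the offending values eventually satisfy the inclusion. This is a contradiction.
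\end{proof}

The last lemma is a form of Cousin's covering lemma.

\begin{lem}\label{lem:tags}
For every function $\gamma:[a,b]\to(0,\infty)$ there are points $a=\tau_0<\dots<\tau_r=b$, with $r\ge0$, and points $\sigma_l\in(\tau_{l-1},\tau_l)$ such that
\[
\sigma_l-\tau_{l-1}<\gamma(\tau_{l-1})\quad\text{and}\quad\tau_l-\sigma_l<\gamma(\tau_l)\qquad\text{for }1\le l\le r.
\]
\end{lem}

\begin{proof}
Call $t\in[a,b]$ reachable if such points exist for $[a,t]$. The point $a$ is reachable. If $t$ is reachable, $t'\le b$ and $0<t'-t<\gamma(t)+\gamma(t')$, then $t'$ is reachable too. Hence the supremum of the reachable points is reachable, and it cannot be smaller than $b$.
\end{proof}

\end{document}
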